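\documentclass[12pt,leqno]{amsart}
\usepackage{a4,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\K{\mathcal{K}}\def\G{\mathcal{G}}\def\F{\mathcal{F}}
\def\CC{\mathcal{C}}\def\I{\mathcal{I}}
\def\e{\varepsilon}\def\bs{\bar s}

\begin{document}
\title[Convergence to equilibrium with vintage capital]
{Convergence to equilibrium for Optimal Investment with Vintage Capital
under state constraints and random productivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long run behavior of optimal investment with vintage capital
when capital must remain nonnegative, so that plants may be scrapped early,
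and when each plant is hit by its own shocks. Suppose that the maximal age
is finite, revenue is a concave function of one output with Lipschitz
derivative, investment costs are strongly convex, and productivity net of
depreciation is a supermartingale in age. We prove that, at every positive
discount rate, all optimal trajectories converge to a unique equilibrium
point, exponentially and uniformly in the initial capital. For a
deterministic $C^1$ productivity vanishing at the maximal age, the
supermartingale condition is also necessary for convergence under all such
revenues and costs. The proof rests on an inequality which says that the
output of a cohort lags behind its long run supply. The same inequality
gives global convergence of equilibrium paths in a model of entry and exit
of Hopenhayn type, with strictly convex superlinear entry cost and geometric
Brownian productivity whose growth rate is below the death rate.
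\end{abstract}
\maketitle

\begin{small}
{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K20, 35B40, 91B55, 93E20.
\end{small}

\section{Introduction}
Let $y(\tau,s)$ be the capital held at time $\tau$ by a plant of age
$s\in[0,\bs]$. It evolves according to
\begin{equation}\label{state}
\begin{cases}
\partial_\tau y+\partial_sy+\mu y=u_1(\tau,s),\qquad y(\tau,s)\ge0,\\
y(\tau,0)=u_0(\tau),\qquad y(0,s)=x(s).
\end{cases}
\end{equation}
The productivity $\alpha(s)$ of a plant may be random, and then $u_1$ and
$y$ depend on the history of that plant. Plants form a continuum, so total
output $Q(\tau)=\E\int_0^{\bs}\alpha(s)y(\tau,s)ds$ is deterministic. The
investments $u=(u_0,u_1)$ are chosen to maximize
\begin{equation}\label{profit}
I(x;u)=\int_0^\infty e^{-\lambda\tau}\Big[R(Q)-c_0(u_0)
-\E\int_0^{\bs}\big(c_1(s,u_1)+c_2(s,y)\big)ds\Big]d\tau ,
\end{equation}
where $R$ is concave and the costs are convex. An \emph{equilibrium point}
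is an initial datum whose optimal trajectory is constant in time.

Without shocks and without $c_2$, this is the model of Barucci and Gozzi
\cite{BG} with concave revenue. Faggian \cite{Fa} reduced the search for its
equilibrium points to a scalar equation, and left their stability open. The
constraint $y\ge0$ is not imposed in that paper. Faggian, Gozzi and Kort
include it in the economic problem, but solve the problem without it and
check it afterwards \cite[Remark 2.1]{FGK}. This leaves out every path along
which some vintage is sold off before age $\bs$ and the constraint binds.

We treat the constrained problem directly. The structural hypothesis is that
\begin{equation}\label{super}
a(s):=e^{-\mu s}\alpha(s)\quad\text{is a supermartingale.}
\end{equation}
Thus a plant may become more productive, but on average not faster than its
capital depreciates. The discount rate $\lambda>0$ is arbitrary. We obtain
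the following results.
\begin{itemize}
\item Let $\bs<\infty$, $R'$ be Lipschitz and $c_0,c_1$ be strongly convex
(Assumptions \ref{ass}). Under \eqref{super}, all optimal trajectories
converge exponentially to the unique equilibrium point, with constants
independent of $x$ (Theorem \ref{main}).
\item Let $\alpha$ be deterministic and $C^1$, with $\alpha(\bs)=0$. If
\eqref{super} fails, then some revenue and costs in the same class admit an
optimal cycle (Theorem \ref{converse}). These costs allow trade only in two
intervals of ages.
\item The method covers plants with unbounded lifetime which choose when to
exit. With a strictly convex superlinear entry cost, and geometric Brownian
productivity of growth rate less than $\mu$, the distribution of plants
converges along every equilibrium path (Theorem \ref{exit}).
\end{itemize}

The convergence results come from one inequality. To the price $P=R'(Q)$ we
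associate the \emph{permanent price}
\begin{equation}\label{perm}
p(\tau)=\lambda\int_0^\infty e^{-\lambda s}P(\tau+s)ds,
\qquad\text{so that}\quad P=p-p'/\lambda .
\end{equation}
Let $w(s)$ be the output at age $s$ of a cohort born at time $0$ which
responds optimally to $P$. Let $w^\eta(s)$ be its output when the price is
the constant $\eta$. We show that
\begin{equation}\label{lag0}
\int_0^{\bs}\big(w(s)-w^{p(s)}(s)\big)\,p'(s)\,ds\le0 .
\end{equation}
In words, output tends to be below its long run level while $p$ rises, and
above it while $p$ falls. Concavity of $R$ gives an inequality of the
opposite sign for total output, and together they force $p'\in L^2$.

Section 2 splits the problem into cohorts, Section 3 proves \eqref{lag0},
Section 4 deals with convergence, and Section 5 contains two applications.

\subsection{Bibliographical notes}
The closest work is \cite{FGK}. It establishes existence and uniqueness of
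the equilibrium for concave revenues and convex costs, and gives two
stability criteria for an abstract problem without state constraints. See
also \cite{FHKV} for technological progress, and the survey \cite{FFFG}. We
know of no earlier global convergence theorem for
\eqref{state}--\eqref{profit} that allows a binding state constraint or
shocks to individual plants.

General turnpike theorems for discounted problems bound the discount rate in
terms of curvature \cite{Ro}, and optimal cycles can occur otherwise
\cite{BN}. Scheinkman \cite{Sch} removed the bound for separable
Hamiltonians in finite dimension. Cycles caused by learning or gestation in
vintage models go back to Benhabib and Rustichini \cite{BR}. H\"ofer
\cite{Hoe} has recently shown that limit points of equilibria are stationary
in discounted potential mean field games on the torus, a setting without age
structure, entry or exit. The stationary theory of entry and exit is due to
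Hopenhayn \cite{Ho}; for Brownian productivity see \cite{DP,Lu}.

Several ideas are borrowed. The passage between an optimum and price taking
behavior is that of Lucas and Prescott \cite{LP}, and the lattice comparison
is that of Topkis \cite{To}. Inequality \eqref{lag0} plays the role that the
multipliers of Zames and Falb \cite{ZF} play for a static monotone
nonlinearity, with the difference that our nonlinearity is the solution map
of a constrained stochastic control problem. Comparison with a whole family
of stationary solutions is familiar from scalar conservation laws
\cite{Kr,AP}.

\section{Preliminaries}
Let $(\Omega,\F,(\F_s)_{s\ge0},\mathbb P)$ satisfy the usual conditions,
with $L^2(\Omega)$ separable. The field $\F_s$ is the history of a plant up
to age $s$. In the deterministic model $\Omega$ is a point. We denote by $H$
the space of progressively measurable elements of
$L^2((0,\bs)\times\Omega)$, and set $U=\R\times H$. Controls belong to
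$L^2_\lambda(0,\infty;U)$, the $L^2$ space with weight $e^{-\lambda\tau}$.
The transport equation is solved along characteristics, which gives
$y\in C([0,\infty);H)$.

\begin{ass}\label{ass}\
\begin{enumerate}
\item[1.] $\lambda>0$, $\mu\ge0$, $0<\bs<\infty$, $\alpha\in H$ and
$\alpha\ge0$.
\item[2.] The costs $c_0,c_1(s,\cdot),c_2(s,\cdot):\R\to\R\cup\{+\infty\}$
are convex, lower semicontinuous and zero at $0$. The last two may be random
(progressively measurable normal integrands). There are $q_0\in\R$ and
$q_1,q_2\in H$ with $c_i(r)\ge q_ir$. Finally $c_2(s,r)=+\infty$ for $r<0$.
\item[3.] $R\in C^1([0,\infty))$ is concave, and $R'$ is Lipschitz with
constant $L>0$.
\item[4.] For some $\beta>0$, $c_0(r)-\beta r^2$ and $c_1(s,r)-\beta r^2$
are convex in $r$.
\item[5.] Condition \eqref{super} holds.
\end{enumerate}
\end{ass}

\begin{rem}
The state constraint is contained in $c_2$, and $I=-\infty$ when it is
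violated. Capacity limits, irreversibility and bounds on investment are also
allowed. We call $x\in H$ \emph{feasible} if $I(x;u)>-\infty$ for some $u$.
If $c_2=0$ on $[0,\infty)$, every $x\ge0$ is feasible. Under [1--4] the
functional $I(x;\cdot)$ is upper semicontinuous and strongly concave, so
each feasible $x$ has exactly one optimal control.
\end{rem}

A \emph{plan} is a process $k(s)=k(0)+\int_0^sk'$ with $(k(0),k')\in U$.
Plans form a Hilbert space $\K$ with the norm of $U$. The cohort born at
time $v>0$ follows the plan $k_v(s)=e^{\mu s}y(v+s,s)$, for which
$k_v(0)=u_0(v)$ and $k_v'(s)=e^{\mu s}u_1(v+s,s)$. Set
$\hat c_i(s,r)=e^{-\lambda s}c_i(s,e^{-\mu s}r)$. The cost and the output of
a plan are
\[
\Gamma(k)=c_0(k(0))+\E\int_0^{\bs}\big(\hat c_1(s,k')+\hat c_2(s,k)\big)ds,
\qquad w[k](s)=\E[a(s)k(s)],
\]
with $w[k]=0$ after $\bs$. Writing
$\langle w,P\rangle=\int_0^\infty e^{-\lambda s}wP\,ds$, we define
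\begin{equation}\label{Pi}
J(P,k)=\langle w[k],P\rangle-\Gamma(k),\qquad \Pi(P)=\sup_{k\in\K}J(P,k).
\end{equation}
Only the values of $P$ on $(0,\bs)$ matter. Under [4] the functional
$\Gamma$ is strongly convex. Hence there is a unique maximizer $k[P]$, and
\begin{equation}\label{lip}
\begin{split}
|k[P]-k[\tilde P]|_\K&\le C|P-\tilde P|_{L^2(0,\bs)},\\
|w[k](s)|&\le C|a(s)|_{L^2(\Omega)}|k|_\K ,
\end{split}
\end{equation}
where $C$ depends only on $\lambda,\mu,\bs,|\alpha|_H,\beta$.

\begin{lemma}\label{dec}
Let Assumptions \ref{ass} {\rm[1--4]} hold.

$(i)$ Along an optimal trajectory, $k_v=k[P(v+\cdot)]$ for a.e. $v>0$, where
$P=R'(Q)$.

$(ii)$ Let $P\in L^\infty(\R)$, $k_v=k[P(v+\cdot)]$ for $v\in\R$, and
$y(\tau,s)=e^{-\mu s}k_{\tau-s}(s)$. If the output of $y$ satisfies
$R'(Q)=P$, then $y$ is the optimal trajectory starting at $y(0)$.
\end{lemma}

\begin{proof}
Let $I_P$ be the functional \eqref{profit} with $R(Q)$ replaced by
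$P(\tau)Q$.

$(i)$ Move from the optimal control along a segment towards any control of
finite profit. Differentiating the revenue and using convexity of the costs,
we see that the optimal control maximizes $I_P$. Now replace $k_v$ by a
fixed plan $k$ of finite cost, for $v$ in a bounded measurable set
$B\subset(0,\infty)$. This gives
\[
\int_Be^{-\lambda v}\big[J(P(v+\cdot),k)-J(P(v+\cdot),k_v)\big]dv\le0 .
\]
The integrand is therefore nonpositive a.e. Since the graph of $\Gamma$ in
$\K\times\R$ is separable, countably many $k$ suffice to conclude.

$(ii)$ Take a competing trajectory with the same initial datum. For
$-\bs<v<0$, its cohort $v$ is defined at ages $s\ge-v$. Completed by $k_v$
at earlier ages, it becomes a plan. So no cohort, old or new, earns more at
the price $P$ after time $0$ than it does under $k_v$. Integrating in $v$,
we find that $y$ maximizes $I_P$. Finally
$R(\tilde Q)\le R(Q)+P(\tilde Q-Q)$ by concavity.
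\end{proof}

To include unbounded ages and nonunique plans, we express \eqref{lag0} in
terms of $\Pi$ alone. Let $\Pi:L^\infty(0,\infty)\to\R$ be convex. We call
$w\in L^1(0,\infty)$ a \emph{supply} at $P$, and write $w\in\partial\Pi(P)$,
if $\Pi(\tilde P)\ge\Pi(P)+\langle w,\tilde P-P\rangle$ for all $\tilde P$.
Suppose that supplies exist at every $P$, and that
\begin{equation}\label{mon}
\Pi(P+h)-\Pi(P)\le\Pi(\tilde P+h)-\Pi(\tilde P)
\quad\text{if }P\le\tilde P,\ h\ge0 .
\end{equation}
Let $w,\tilde w$ be supplies at $P,\tilde P$, with $\tilde P-P\ge\delta>0$.
For $0\le h\le\delta$,
\[
\langle w,h\rangle\le\Pi(P+h)-\Pi(P)\le\Pi(\tilde P)-\Pi(\tilde P-h)
\le\langle\tilde w,h\rangle ,
\]
so $w\le\tilde w$ a.e. Choose a supply $w^\eta$ at each rational constant
$\eta$, and for $\eta\in\R$ put
\[
w^-(\eta,s)=\sup_{\eta'<\eta}w^{\eta'}(s),\qquad
w^+(\eta,s)=\inf_{\eta'>\eta}w^{\eta'}(s).
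\]
Outside one null set of ages, these functions do not depend on the choice.
Every supply at $\eta$ lies between them.

\begin{defi}
A convex functional $\Pi$ is \emph{lagging} if it has supplies at every $P$,
satisfies \eqref{mon}, and
\begin{equation}\label{lag}
\int_0^\infty wp'\,ds\le\Lambda(p):=
\int_0^\infty\max_\pm\big\{w^\pm(p(s),s)\,p'(s)\big\}ds
\end{equation}
for all $p\in W^{1,\infty}(0,\infty)$ and $w\in\partial\Pi(p-p'/\lambda)$.
\end{defi}

For the functional \eqref{Pi} under [4], estimate \eqref{lip} gives
$w^\pm(\eta,\cdot)=w[k[\eta]]$, and \eqref{lag} is \eqref{lag0}.

\begin{lemma}\label{closure}
Let the functionals $\Pi_n$ be lagging and converge pointwise to a finite
$\Pi$. Suppose that for each rational $\eta$ some sequence
$w_n^\eta\in\partial\Pi_n(\eta)$ is relatively weakly compact in
$L^1(0,\infty)$. Then $\Pi$ is lagging.
\end{lemma}

\begin{proof}
Passing to a subsequence, $w_n^\eta\rightharpoonup w^\eta$ for all rational
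$\eta$. For $m\in\mathbb N$, the supplies of $\Pi_n$ at prices bounded by
$m-1$ lie between $w_n^{-m}$ and $w_n^m$. By the Dunford--Pettis theorem
they form, as $n$ varies, a relatively weakly compact set, with bounded
norms and uniformly small tails. Weak limits of supplies of $\Pi_n$ at $P$
are supplies of $\Pi$ at $P$. Thus $\Pi$ has supplies everywhere and
$w^\eta\in\partial\Pi(\eta)$. Also \eqref{mon} passes to the limit.

Fix $p$, $P=p-p'/\lambda$, $w\in\partial\Pi(P)$ and $T>0$. Put
$h=e^{\lambda s}p'1_{(0,T)}$, and let $\phi\in W^{1,\infty}$ solve
$\phi-\phi'/\lambda=h$. For $t>0$ with $t|h|_\infty\le1$, set
$p_t=p+t\phi$ and take $w_{n,t}\in\partial\Pi_n(P+th)$. Then
\begin{align*}
\int_0^Twp'&\le\frac{\Pi(P+th)-\Pi(P)}t
\le\liminf_n\int_0^Tw_{n,t}\,p'\\
&\le\limsup_n\Lambda_n(p_t)+Ct|\phi'|_\infty+\e(T),
\end{align*}
where $\e(T)\to0$ as $T\to\infty$, by the bound on the tails. Given
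$\delta\in(0,1)$, choose measurable functions $\eta^\pm$ with finitely many
values, all rational, such that $\delta<\pm(\eta^\pm-p)<2\delta$. For small
$t$ we have $\eta^-<p_t<\eta^+$, hence
\[
\Lambda_n(p_t)\le\int_0^\infty\big[w_n^{\eta^+(s)}(s)(p_t')_+
-w_n^{\eta^-(s)}(s)(p_t')_-\big]ds .
\]
Let $n\to\infty$, then $t\to0$, then $\delta\to0$. By weak convergence and
then dominated convergence, the right side tends to $\Lambda(p)$. Letting
$T\to\infty$ gives \eqref{lag}.
\end{proof}

\section{The lag inequality}

\begin{theo}\label{thlag}
Let Assumptions \ref{ass} {\rm[1], [2], [5]} hold, and let the supremum in
\eqref{Pi} be finite for all $P\in L^2(0,\bs)$, as it is under {\rm[4]}.
Then $\Pi$ is lagging.
\end{theo}

We prove the inequality for finitely many dates and events, and then pass to
the limit. The proof keeps track of the following area. Let $\I$ be a
compact interval, and $\CC$ the convex cone of continuous nondecreasing
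functions on $\I$ that have a zero. For $\kappa,\zeta\in\CC$ with
$\kappa(\xi)=\zeta(\nu)=0$, put
\[
N(\kappa,\zeta)=\int_\xi^\nu\kappa\,d\zeta=\int_\nu^\xi\zeta\,d\kappa .
\]
The integrals are oriented, and they agree by integration by parts. Since
$\int_\xi^{\xi'}\kappa\,d\zeta\ge0$ for every $\xi'$, and symmetrically,
\begin{equation}\label{max}
N(\kappa,\zeta)=\max_{\xi'\in\I}\int_{\xi'}^\nu\kappa\,d\zeta
=\max_{\nu'\in\I}\int_{\nu'}^\xi\zeta\,d\kappa .
\end{equation}
Therefore $N$ does not depend on the choice of the zeros. It is nonnegative
and sublinear in each argument, and it vanishes if $\kappa$ and $\zeta$ have
a common zero.

\begin{lemma}\label{area}
Let $A\ge0$, $\pi\in\I$, $\iota(\eta)=\eta-\pi$ and $\kappa,\zeta\in\CC$.
Let $\psi:\R\to\R$ be continuous and nondecreasing, with $\psi(0)=0$. If
$\tilde\kappa=\kappa+\psi(A\iota-\zeta)$ belongs to $\CC$, then
\[
A\big[N(\tilde\kappa,\iota)-N(\kappa,\iota)\big]
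\le N(\tilde\kappa,\zeta)-N(\kappa,\zeta).
\]
\end{lemma}

\begin{proof}
Put $\chi=A\iota-\zeta$ and $\Psi(r)=\int_0^r\psi\ge0$, and let $\nu$ be a
zero of $\zeta$. For $t\in[0,1]$ the function $\kappa_t=\kappa+t\psi(\chi)$
is in $\CC$. Let $\xi=\xi_t$ be one of its zeros. By \eqref{max},
$N(\kappa_t,\iota)$ and $N(\kappa_t,\zeta)$ are convex and Lipschitz in $t$,
with subgradients $\int_\xi^\pi\psi(\chi)d\eta$ and
$\int_\xi^\nu\psi(\chi)d\zeta$. Hence, for a.e. $t$,
\begin{align*}
\frac d{dt}\big[AN(\kappa_t,\iota)-N(\kappa_t,\zeta)\big]
&=A\int_\nu^\pi\psi(\chi)d\eta+\int_\xi^\nu\psi(\chi)d\chi\\
&=A\int_\nu^\pi\big[\psi(A\iota-\zeta)-\psi(A\iota)\big]d\eta
-\Psi(\chi(\xi)).
\end{align*}
We used
$\Psi(\chi(\nu))=\Psi(A\iota(\nu))=-A\int_\nu^\pi\psi(A\iota)d\eta$. Now
$\zeta\ge0$ to the right of $\nu$ and $\zeta\le0$ to its left. So the last
oriented integral is nonpositive, and so is the derivative.
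\end{proof}

Consider times $0=t_0\le\dots\le t_{n+1}$, and put
$\Delta_j=[t_j,t_{j+1})$ and $\theta_j=e^{-\lambda t_j}$. Let
$\G_0\subset\dots\subset\G_n$ be finite $\sigma$-fields, with conditional
expectations $\E_j$; null atoms are discarded. Let $(a_j)_{j=0}^n$ be a
nonnegative supermartingale. Let $C_j,G_j$ be $\G_j$-measurable convex $C^1$
functions on $\R$, with $C_j$ strongly convex. Over adapted sequences
$(k_j)_{j=0}^n$, with $k_{-1}=0$, we maximize
\begin{equation}\label{disc}
\E\sum_{j=0}^n\Big[\lambda a_jk_j\int_{\Delta_j}e^{-\lambda s}P\,ds
-C_j(k_j-k_{j-1})-G_j(k_j)\Big].
\end{equation}

\begin{prop}\label{propdisc}
The maximizer of \eqref{disc} is unique, and is continuous and nondecreasing
in $P$. Let $p\in W^{1,\infty}$ and $p_j=p(t_j)$. Let $k$ and $k^\eta$ be
the maximizers for $P=p-p'/\lambda$ and $P\equiv\eta$. Then
\begin{equation}\label{lagdisc}
\E\sum_{j=0}^na_j\int_{p_j}^{p_{j+1}}(k_j-k_j^\eta)\,d\eta\le0 .
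\end{equation}
\end{prop}

\begin{proof}
Uniqueness and continuity follow from strong concavity. Let $k,\tilde k$ be
optimal for $P\le\tilde P$. By convexity of $C_j$, replacing them by
$k\wedge\tilde k$ and $k\vee\tilde k$ does not raise the sum of the two
costs. As $a_j\ge0$, it does not lower the sum of the two revenues.
Uniqueness then gives $k\le\tilde k$.

Put $a_{n+1}=0$ and $d_j=a_j-\E_ja_{j+1}\ge0$. We have
$\lambda\int_{\Delta_j}e^{-\lambda s}P=\theta_jp_j-\theta_{j+1}p_{j+1}$.
Differentiate \eqref{disc} with respect to the increment $k_j-k_{j-1}$,
keeping the other increments fixed, and sum by parts. The result is
\begin{align}
C_j'(k_j-k_{j-1})&=\theta_ja_jp_j-Z_j,\label{fwd}\\
Z_j&=G_j'(k_j)+\theta_{j+1}d_jp_{j+1}+\E_jZ_{j+1},\qquad Z_{n+1}=0.
\label{bwd}
\end{align}
Let $Z^\eta$ be the corresponding sequence for $p\equiv\eta$. On
$\I=[-m,m]$, where $m=|p|_\infty+|P|_\infty$, define
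\[
\kappa_j(\eta)=k_j^\eta-k_j,\qquad\zeta_j(\eta)=Z_j^\eta-Z_j,\qquad
\iota_j(\eta)=\eta-p_j .
\]
All these functions belong to $\CC$. For $\kappa_j$ this follows from the
comparison just proved, and for $\zeta_j$ it follows from \eqref{bwd} by
backward induction. Set
\begin{align*}
X_j&=N(\kappa_j,\iota_j),&Y_j&=N(\kappa_j,\iota_{j+1}),\\
\tilde X_j&=N(\kappa_j,\zeta_j)/\theta_j,&
\tilde Y_j&=N(\kappa_j,\zeta_{j+1})/\theta_{j+1}.
\end{align*}
Since $\kappa_{-1}=\zeta_{n+1}=0$, we have
$Y_{-1}=\tilde Y_{-1}=\tilde Y_n=0$.

Let $\varphi=(C_j')^{-1}$, $A=\theta_ja_j$ and
$\psi(r)=\varphi(Ap_j-Z_j+r)-\varphi(Ap_j-Z_j)$. By \eqref{fwd},
$\kappa_j=\kappa_{j-1}+\psi(A\iota_j-\zeta_j)$. Lemma \ref{area} gives
\begin{equation}\label{one}
a_j(X_j-Y_{j-1})\le\tilde X_j-\tilde Y_{j-1}.
\end{equation}
By \eqref{bwd},
\[
\zeta_j=\big[G_j'(k_j+\kappa_j)-G_j'(k_j)\big]
+\theta_{j+1}d_j\iota_{j+1}+\E_j\zeta_{j+1}.
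\]
The bracket is in $\CC$ and shares a zero with $\kappa_j$. Since
$N(\kappa_j,\cdot)$ is sublinear and nonnegative, and
$\theta_{j+1}\le\theta_j$, we get
\begin{equation}\label{two}
\tilde X_j\le d_jY_j+\E_j\tilde Y_j .
\end{equation}
Insert \eqref{two} in \eqref{one}, take expectations and sum over $j$. The
terms $\tilde Y_j$ cancel, and we are left with
\[
\E\sum_{j=0}^na_jX_j\le\E\sum_{j=0}^n(a_{j+1}+d_j)Y_j
=\E\sum_{j=0}^na_jY_j ,
\]
because $Y_j$ is $\G_j$-measurable. As
$X_j-Y_j=-\int_{p_j}^{p_{j+1}}\kappa_j\,d\eta$, this is \eqref{lagdisc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlag}]
We apply Lemma \ref{closure} three times. Each time $\Pi_n\to\Pi$ pointwise
on $L^2(0,\bs)$, and the $n$-th problem has an optimal plan at $\eta$. Its
output $w_n^\eta$ satisfies
$\langle w_n^\eta,h\rangle\le\Pi_n(\eta+h)-\Pi_n(\eta)$ for all
$h\in L^2(0,\bs)$. By the uniform boundedness principle $(w_n^\eta)$ is
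bounded in $L^2(0,\bs)$, which gives the required compactness.

\emph{Step 1: smooth costs.} Assume [4]. In place of [2], assume that the
costs are convex and $C^1$ in $r$, with uniformly Lipschitz derivatives, and
that $c_i(\cdot,0)$ is integrable and $\partial_rc_i(\cdot,0)\in H$ for
$i=1,2$.

For $n$ a power of $2$, let $\ell=\bs/n$, $t_0=0$ and $t_j=(j-1)\ell$ for
$j\ge1$. Take $\G_0$ trivial, and increasing finite fields
$\G_j\subset\F_{t_j}$. Let $\K_n$ consist of the plans whose derivative on
each $\Delta_j$, $j\ge1$, is constant in $s$ and $\G_j$-measurable. Adapted
dyadic step processes are dense in $H$, and $L^2(\Omega)$ is separable. So
the fields can be chosen in such a way that the spaces $\K_n$ increase and
have dense union. We identify $k\in\K_n$ with the adapted sequence
$k_j=k(t_{j+1})$. For $j\ge1$ put
\begin{gather*}
a_j=\frac1\ell\,\E_j\int_{\Delta_j}a\,ds,\qquad
C_j(r)=\lambda\E_j\int_{\Delta_j}\hat c_1(s,r/\ell)ds,\\
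G_j(r)=\lambda\E_j\int_{\Delta_j}\hat c_2(s,r)ds,
\end{gather*}
and let $a_0=\E a_1$, $C_0=\lambda c_0$, $G_0=0$. By \eqref{super}, $(a_j)$
is a supermartingale.

Let $\lambda J_n(P,k)$ be the expression \eqref{disc}, and
$\Pi_n=\max_{\K_n}J_n$. This functional is differentiable, and its only
supply equals $\E[a_jk_j]$ on $\Delta_j$, where $k$ is the maximizer. By
Proposition \ref{propdisc} the supply is nondecreasing in $P$, which gives
\eqref{mon}. Moreover \eqref{lagdisc} is exactly \eqref{lag}. Thus $\Pi_n$
is lagging.

The functional $J_n$ is obtained from $J$ by two changes on each $\Delta_j$:
$a$ is replaced by its mean in $s$, and $k(s)$ is replaced by $k_j$ in the
revenue and in $\hat c_2$. In $L^2((0,\bs)\times\Omega)$ the first change
tends to zero, and the second is at most $\ell|k|_\K$. Hence $J_n-J\to0$
uniformly over $k\in\K_n$ in any fixed ball. Also $J_n$ and $J$ are bounded
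above by $C-|k|^2_\K/C$, with $C$ independent of $n$. Since $J$ is
continuous, $\Pi_n\to\Pi$.

\emph{Step 2: costs satisfying {\rm[2]} and {\rm[4]}.} Replace
$c_0-\beta r^2$, $c_1-\beta r^2$ and $c_2$ by their Moreau envelopes of
parameter $1/n$. These lie between $q_ir-q_i^2/(2n)$ and $nr^2/2$. Their
derivatives are $n$-Lipschitz and bounded by $|q_i|$ at $0$, so Step 1
applies. The resulting functionals $\Gamma_n$ are coercive and weakly lower
semicontinuous, and they increase to $\Gamma$. Hence $\Pi_n\downarrow\Pi$.

\emph{Step 3: the general case.} Add $r^2/n$ to $c_0$ and $c_1$. Then Step 2
applies, and $\Pi_n\uparrow\Pi$.
\end{proof}

\section{Equilibrium points}
Under Assumptions \ref{ass}, the long run supply
$S(\eta)=\int_0^{\bs}w[k[\eta]]\,ds$ is nonnegative, continuous and
nondecreasing. So there is exactly one solution $\bar\eta$ of
\begin{equation}\label{scalar}
\eta=R'(S(\eta)).
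\end{equation}
Put $\bar k=k[\bar\eta]$, $\bar x(s)=e^{-\mu s}\bar k(s)$ and
$\bar u=(\bar k(0),e^{-\mu s}\bar k')$.

\begin{theo}\label{main}
Let Assumptions \ref{ass} hold. Then $\bar x$ is the unique equilibrium
point. There are $C,\rho>0$ such that, for every feasible $x$, the optimal
pair satisfies
\[
|y(\tau)-\bar x|_H+|u-\bar u|_{L^2(\tau,\infty;U)}\le Ce^{-\rho\tau},
\qquad\tau\ge3\bs .
\]
The constant $C$ does not depend on $x$, and $\rho$ depends only on
$\lambda,\mu,\bs,|\alpha|_H,\beta,L$.
\end{theo}

We first establish convergence of prices in a wider setting, which is used
again in Section 5. For a lagging functional, let
$S^\pm(\eta)=\int_0^\infty w^\pm(\eta,s)ds$.

\begin{prop}\label{price}
Let $R$ satisfy {\rm[3]}. Let $\Pi$ be lagging and nondecreasing, with
$\int_0^\infty sw^\eta(s)ds<\infty$ for all rational $\eta$. Suppose that
$Q\in L^\infty(0,\infty)$ and $P=R'(Q)$ satisfy
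\begin{equation}\label{market}
Q(\tau)=Q_0(\tau)+\int_0^\tau w_{\tau-s}(s)ds,\qquad
w_v\in\partial\Pi(P(v+\cdot))\ \text{ for a.e. }v>0,
\end{equation}
with $w_v(s)$ jointly measurable and $0\le Q_0\in L^1(0,\infty)$. Then there
is exactly one $\bar\eta$ with
$\bar\eta\in R'([S^-(\bar\eta),S^+(\bar\eta)])$. The permanent price
\eqref{perm} satisfies $p'\in L^2(0,\infty)$ and $p(\tau)\to\bar\eta$. In
particular $P(T+\cdot)\to\bar\eta$ in $L^2_{loc}$ as $T\to\infty$.
\end{prop}

\begin{proof}
Both $P$ and $p$ take values in the interval $\I=R'([0,|Q|_\infty])$. Put
$\hat w=w^\eta$ for some rational $\eta>\max\I$. All supplies at prices with
values in $\I$ lie between $0$ and $\hat w$. Let
$M=|Q_0|_{L^1}+2\int_0^\infty s\hat w\,ds$. Set $w_v=0$ for $v<0$, and for
$v+s>0$ define
\[
E(v,s)=w_v(s)p'(v+s)-\max_\pm\big\{w^\pm(p(v+s),s)\,p'(v+s)\big\}.
\]
Then $|E|\le|p'|_\infty\hat w(s)$, and by \eqref{lag}
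\begin{equation}\label{row}
\int_0^\infty E(v,s)ds\le0\quad\text{for a.e. }v>0 .
\end{equation}
We have $S^+=S^-$ outside a countable set, and $p'=0$ a.e. on the preimage
of that set. Therefore
\begin{equation}\label{col}
\int_0^\infty E(\tau-s,s)ds=\big(Q-Q_0-S^+(p)\big)p'
\quad\text{at a.e. }\tau>0 .
\end{equation}
For fixed $s$, the sets $\{0<v<T\}$ and $\{0<v+s<T\}$ differ by a set of
length at most $2s$. So \eqref{row} and \eqref{col} give
\begin{equation}\label{supply}
\int_0^T\big(Q-S^+(p)\big)p'\,d\tau\le M|p'|_\infty\quad\text{for all }T.
\end{equation}
For $\eta\in\I$ let $D(\eta)=\min\{z\ge0:R'(z)=\eta\}$. This function is
bounded and monotone. Since $R'$ is nonincreasing and $L$-Lipschitz,
\begin{equation}\label{demand}
(Q-D(p))p'=\lambda(Q-D(p))(p-P)\ge\frac{|p'|^2}{\lambda L}.
\end{equation}
The integral $\int_0^T(D-S^+)(p)p'\,d\tau=\int_{p(0)}^{p(T)}(D-S^+)d\eta$ is
bounded in $T$. Hence \eqref{supply} and \eqref{demand} imply $p'\in L^2$.

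Let $T_n\to\infty$ and $p(T_n)\to\eta$. As $p'\in L^2$, we have
$P(T_n+\cdot)\to\eta$ in $L^2_{loc}$. Fix $\ell>0$. Along a subsequence,
$W_n=\ell^{-1}\int_{T_n}^{T_n+\ell}w_v\,dv$ converges weakly in $L^1$ to
some $W$. The definition of supply, used at $P(v+\cdot)$ and at $\eta$,
gives
\[
\Pi(\tilde P)\ge\Pi(\eta)+\langle w_v,\tilde P-\eta\rangle
-\langle\hat w,|P(v+\cdot)-\eta|\rangle .
\]
Averaging in $v$ and passing to the limit, we find $W\in\partial\Pi(\eta)$.
Thus $\int W\in[S^-(\eta),S^+(\eta)]$.

The mean of $Q$ on $(T_n,T_n+\ell)$ differs from $\int W_n$ by at most
$M/\ell$. It also approaches the compact interval
$A=\{z\in[0,|Q|_\infty]:R'(z)=\eta\}$, because $R'(Q(T_n+\cdot))\to\eta$ in
measure on $(0,\ell)$. Since $\ell$ is arbitrary, $A$ meets
$[S^-(\eta),S^+(\eta)]$.

It remains to see that only one $\eta$ has the stated property. If
$\eta<\eta'$ both had it, with outputs $z$ and $z'$, then
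$z\le S^+(\eta)\le S^-(\eta')\le z'$. This would give
$\eta=R'(z)\ge R'(z')=\eta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{dec}$(ii)$, $\bar x$ is an equilibrium point. Its uniqueness
will follow from the estimate.

Take an optimal trajectory. Its output is continuous and nonnegative, so $P$
is locally bounded and $P\le\eta_0:=R'(0)$. By Lemma \ref{dec}$(i)$,
$w_v=w[k_v]$ is a supply at $P(v+\cdot)1_{(0,\bs)}$. The comparison of
supplies and \eqref{lip} give $w_v\le w[k[\eta_0]]$. The initial plants are
gone after time $\bs$, so
\[
0\le Q(\tau)\le S(\eta_0)\qquad\text{for }\tau\ge\bs .
\]
Thus Proposition \ref{price} applies. Moreover $p'$ is bounded on
$[\bs,\infty)$ independently of $x$.

We keep the notation of the previous proof. For $s\in(0,\bs)$,
\[
|P(v+\cdot)-p(v+s)|_{L^2(0,\bs)}\le(\lambda^{-1}+\bs)\,|p'|_{L^2(v,v+\bs)}.
\]
By \eqref{lip} and the Cauchy--Schwarz inequality,
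\[
\int_0^{\bs}|E(v,s)|ds\le C\int_v^{v+\bs}|p'|^2\qquad\text{for a.e. }v>0 .
\]
In particular $E$ is integrable over $v>0$. Let $T\ge2\bs$, and integrate
\eqref{col} over $\tau>T$. By \eqref{row}, the cohorts born after $T$
contribute a nonpositive amount. Hence
\[
\int_T^\infty(Q-S(p))p'\,d\tau\le\int_{T-\bs}^T\int_0^{\bs}|E|\,ds\,dv
\le C\bs\int_{T-\bs}^{T+\bs}|p'|^2 .
\]
Put $\mathcal E(T)=\int_T^\infty|p'|^2$. By \eqref{demand}, the left side is
at least
\[
\frac{\mathcal E(T)}{\lambda L}+\int_{\bar\eta}^{p(T)}(S-D)\,d\eta .
\]
The last integral is nonnegative. Indeed, if $\eta>\bar\eta$ then
$R'(D(\eta))>R'(S(\bar\eta))$, so $D(\eta)<S(\bar\eta)\le S(\eta)$, and the
inequalities are reversed for $\eta<\bar\eta$. We have shown that
\[
\mathcal E(T)\le C_1\big[\mathcal E(T-\bs)-\mathcal E(T+\bs)\big],
\qquad T\ge2\bs,
\]
with $C_1>0$ depending only on $\lambda,\mu,\bs,|\alpha|_H,\beta,L$. This
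bounds $\mathcal E(2\bs)$ independently of $x$. Since $\mathcal E$ is
nonincreasing, it also gives
$\mathcal E(T+\bs)\le\frac{C_1}{1+C_1}\mathcal E(T-\bs)$. Consequently
\[
\mathcal E(T)\le Ce^{-2\rho T}\quad(T\ge2\bs),\qquad
\rho=\frac{\log(1+1/C_1)}{4\bs}.
\]
Next, $|p(T)-\bar\eta|\le\sum_{j\ge0}\mathcal E(T+j)^{1/2}\le Ce^{-\rho T}$.
Then $P=p-p'/\lambda$ and \eqref{lip} yield
$|k_v-\bar k|_\K\le Ce^{-\rho v}$ for a.e. $v\ge2\bs$. The estimate follows
on writing $y$ and $u$ in terms of the plans $k_v$.
\end{proof}

For deterministic productivity, \eqref{super} says that $a$ is
nonincreasing. The next theorem shows that this condition is exact, for each
profile and each discount rate.

\begin{theo}\label{converse}
In the deterministic model, fix $\lambda,\mu,\bs$ as in {\rm[1]} and
$0\le\alpha\in C^1([0,\bs])$ with $\alpha(\bs)=0$. The following are
equivalent.
\begin{enumerate}
\item[$(i)$] $e^{-\mu s}\alpha(s)$ is nonincreasing.
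\item[$(ii)$] For all revenues and costs satisfying {\rm[2--4]}, every
optimal trajectory converges in $H$.
\item[$(iii)$] No such revenue and costs admit a nonconstant periodic
optimal trajectory.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem \ref{main} gives $(i)\Rightarrow(ii)$, and $(ii)\Rightarrow(iii)$ is
clear. Suppose that $(i)$ fails. Then $a'>0$ at some interior point, and
$a>0$ there. Since $a(\bs)=0$, the derivative has a first zero to the right
of that point. Just before this zero we find $s_1$ with
$\gamma:=a'(s_1)/a(s_1)\in(0,\lambda)$.

\emph{The frequency.} For small $\ell>0$, put
$F_z(s)=\int_s^{s_1+\ell}e^{-zr}a(r)dr$. Let $z=\pm2\pi i/\ell+\zeta$ with
$\zeta$ bounded. Integration by parts gives, as $\ell\to0$,
\begin{align*}
ze^{zs_1}F_z(s_1)&=a(s_1)-a(s_1+\ell)e^{-\zeta\ell}
+\int_0^\ell e^{-zr}a'(s_1+r)dr\\
&=a(s_1)\,\ell\,(\zeta-\gamma+o(1)).
\end{align*}
Hence, for $\omega=2\pi/\ell+t$ and uniformly for bounded $t$,
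\[
F_{i\omega}(s_1)F_{\lambda-i\omega}(s_1)
=\frac{e^{-\lambda s_1}a(s_1)^2\ell^4}{4\pi^2}
\big[t^2-\gamma(\lambda-\gamma)+i\lambda t+o(1)\big].
\]
Fix $\ell$ so small that, on the interval
$t^2\le\gamma(\lambda-\gamma)/2$, this product has negative real part and
its imaginary part has opposite signs at the two endpoints.

Let $B_1=(s_1,s_1+\delta)$, $B_2=(s_1+\ell-\delta,s_1+\ell)$ and
$B=B_1\cup B_2$. Write $f^\circ$ for $f$ minus its mean on $B$. As
$\delta\to0$,
\[
K(\omega):=\frac1\delta\int_BF^\circ_{\lambda-i\omega}F_{i\omega}\,ds
\longrightarrow\frac12F_{\lambda-i\omega}(s_1)F_{i\omega}(s_1),
\]
locally uniformly in $\omega$. We can therefore fix $\delta$ and $\omega>0$
such that $K(\omega)$ is real and negative.

\emph{The costs.} Let $c_2$ be $0$ on $[0,\infty)$ and $+\infty$ elsewhere.
Let $c_0$, and $c_1(s,\cdot)$ for $s\notin B$, be $0$ at the origin and
$+\infty$ elsewhere. For $s\in B$ take
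\[
\hat c_1(s,r)=\frac\delta2r^2
+\Big(\int_s^{\bs}e^{-\lambda\sigma}a(\sigma)d\sigma-b(s)\Big)r,
\]
with $b=1$ on $B_1$ and $b=-3$ on $B_2$. These costs satisfy [2] and [4].

\emph{The cycle.} At the price $P(\tau)=1+\e\cos\omega\tau$, cohort $v$
maximizes $\int_B(f_vk'-\delta|k'|^2/2)ds$, where
\[
f_v(s)=b(s)+\e\,\mathrm{Re}\Big(e^{i\omega v}
\int_s^{\bs}e^{-(\lambda-i\omega)r}a(r)dr\Big).
\]
For small $\e>0$ the mean of $f_v$ on $B$ is negative. If we impose only
$k(\bs)=\int_Bk'\ge0$, the maximizer is thus $k_v'=f_v^\circ/\delta$ on $B$.
This function is positive on $B_1$, negative on $B_2$, and has zero
integral. So $k_v\ge0$, and $k_v=k[P(v+\cdot)]$. By Fubini's theorem,
\[
Q(\tau)=\int_0^{\bs}a(s)k_{\tau-s}(s)ds=\bar Q+\e K(\omega)\cos\omega\tau
\]
for a constant $\bar Q$. Choose the concave quadratic $R$ with
$R'(Q)=1+(Q-\bar Q)/K(\omega)$. Then $R'(Q)=P$, and this periodic trajectory
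is optimal by Lemma \ref{dec}$(ii)$.
\end{proof}

\section{Explicit equilibria with resale and with exit}

\subsection{Quadratic costs and nonnegative capital}
Consider the deterministic model with $a$ nonincreasing and $R$ as in [3].
Let $c_0(r)=\beta_0r^2+q_0r$ and $c_1(s,r)=\beta_1(s)r^2+q_1(s)r$, where
$\beta_0,\beta_1\ge\beta$ and $\beta_1$ is bounded. Let $c_2=0$ on
$[0,\infty)$. As in \cite{Fa}, put
$\bar\alpha(s)=\int_s^{\bs}e^{-(\lambda+\mu)(\sigma-s)}\alpha(\sigma)d\sigma$.
Define
\begin{align*}
k^0_\eta(s)&=\frac{\eta\bar\alpha(0)-q_0}{2\beta_0}
+\int_0^se^{\mu\sigma}\,
\frac{\eta\bar\alpha(\sigma)-q_1(\sigma)}{2\beta_1(\sigma)}\,d\sigma,\\
z(s)&=\frac1{\beta_0}
+\int_0^s\frac{e^{(\lambda+2\mu)\sigma}}{\beta_1(\sigma)}\,d\sigma .
\end{align*}
Here $k^0_\eta$ is the optimal plan at the price $\eta$ when the constraint
is ignored. Let $\Phi_\eta$ be the least concave nondecreasing function on
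$[0,z(\bs)]$ with $\Phi_\eta(0)=0$ and $\Phi_\eta(z(s))\ge-k_\eta^0(s)$.
Then the limit of all optimal trajectories is
\[
\bar x(s)=e^{-\mu s}\big[k^0_{\bar\eta}(s)+\Phi_{\bar\eta}(z(s))\big],
\]
where $\bar\eta$ solves \eqref{scalar}.

To check this, write a plan as $k=k^0_\eta+\Phi\circ z$, and extend $\Phi$
linearly to $[0,1/\beta_0]$ with $\Phi(0)=0$. Completing the square shows
that $J(\eta,k)$ is a constant minus $\int_0^{z(\bs)}|\Phi'|^2$. The
function $\Phi_\eta$ is affine away from the points where it touches the
obstacle, and its final slope is zero unless it touches at $z(\bs)$.
Integration by parts gives $\int\Phi_\eta'(\Phi-\Phi_\eta)'\ge0$ for every
admissible $\Phi$, so $\Phi_\eta$ is the minimizer.

\subsection{Entry and exit}
We now let ages be unbounded. A plant produces $\alpha(s)\ge0$, pays a flow
cost $f>0$, dies at rate $\mu>0$, and may exit at a stopping time
$\vartheta\le\infty$. We assume that $a=e^{-\mu s}\alpha$ is a right
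continuous supermartingale with $\int_0^\infty(1+s)\E a(s)ds<\infty$. The
value of entry is
\[
V(P)=\sup_\vartheta\E\int_0^\vartheta e^{-\lambda s}
\big(a(s)P(s)-fe^{-\mu s}\big)ds .
\]
A flow $m\ge0$ of entrants costs $c_0(m)\ge0$. Here $c_0$ is convex, lower
semicontinuous and superlinear, with $c_0(0)=0$ and $c_0=+\infty$ on
$(-\infty,0)$. The inverse demand $R'$ is positive and satisfies [3].

An \emph{equilibrium path} is a measurable family
$(m_v,\vartheta_v)_{v>0}$, together with a price $P=R'(Q)$, such that
$\vartheta_v$ attains $V(P(v+\cdot))$, $m_v$ maximizes
$mV(P(v+\cdot))-c_0(m)$, and
\[
Q(\tau)=Q_0(\tau)+\int_0^\tau m_{\tau-s}\,
\E\big[a(s)1_{\{s<\vartheta_{\tau-s}\}}\big]ds .
\]
The output $Q_0\ge0$ of the initial plants is assumed bounded and
integrable. This is a continuous time variant of the model of \cite{Ho},
with a rising cost of entry. We do not discuss the existence of such paths.

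\begin{theo}\label{exit}
$(i)$ Along every equilibrium path, $P(T+\cdot)$ converges in $L^2_{loc}$ to
a constant $\bar\eta>0$, which depends neither on the path nor on $Q_0$.

$(ii)$ Suppose in addition that $c_0$ is strictly convex and that
$d\alpha=g\alpha\,ds+\sigma\alpha\,dB$, where $B$ is an $(\F_s)$-Brownian
motion, $g<\mu$, $\sigma>0$ and $0<\alpha(0)\in L^1(\Omega)$. Put
$r=\lambda+\mu$, let $b>0$ solve $\frac12\sigma^2b(b+1)-gb=r$, and define
\[
z^*=\frac b{b+1}\,\frac{(r-g)f}{r\bar\eta},\qquad
\bar\vartheta=\inf\{s:\alpha(s)\le z^*\},\qquad
\bar m=(c_0^*)'(V(\bar\eta)).
\]
Then $m_v\to\bar m$ and, as $\tau\to\infty$,
\[
\E\int_0^\tau e^{-\mu s}(1+\alpha(s))\,
\big|m_{\tau-s}1_{\{s<\vartheta_{\tau-s}\}}
-\bar m1_{\{s<\bar\vartheta\}}\big|\,ds\to0 .
\]
In particular, the distribution by age and productivity of the plants born
after time $0$ converges in total variation.
\end{theo}

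\begin{proof}
$(i)$ Let $\Pi=c_0^*\circ V$, where $c_0^*$ is the convex conjugate of
$c_0$. It is finite, nondecreasing and locally Lipschitz. Define $V_n$ like
$V$, with $a\wedge n$ in place of $a$ and with $\vartheta\le n$. Then
$\Pi_n=c_0^*\circ V_n\to\Pi$ pointwise.

We claim that $\Pi_n$ is the functional \eqref{Pi} for the following data:
$\bs=n$, the supermartingale $a\wedge n$, $c_1=0$ on $(-\infty,0]$ and
$+\infty$ elsewhere, and $c_2(s,z)=fz$ for $z\ge0$. Indeed, a plan of finite
cost is nonnegative and nonincreasing. So
$k(s)=\int_0^{k(0)}1_{\{s<\vartheta^z\}}dz$ for $s<n$, with the stopping
times $\vartheta^z=n\wedge\inf\{s:k(s)\le z\}$. Conversely,
$m1_{\{s\le\vartheta\}}$ is the limit as $\e\to0$ of the plans
$m\min\{1,(1-(s-\vartheta)/\e)_+\}$. This proves the claim, and $\Pi_n$ is
lagging by Theorem \ref{thlag}.

For $0\le h\le1$ we have
$0\le\Pi_n(\eta+h)-\Pi_n(\eta)\le C_\eta\langle\E a,h\rangle$, uniformly in
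$n$, and the same holds for $\Pi$. As these functionals are nondecreasing,
all their supplies at $\eta$ lie between $0$ and $C_\eta\E a$. By Lemma
\ref{closure}, $\Pi$ is lagging.

Along an equilibrium path $0<P\le R'(0)$, so $m_v$ and $Q$ are bounded. The
function $m_v\E[a(s)1_{\{s<\vartheta_v\}}]$ is a supply at $P(v+\cdot)$.
Proposition \ref{price} now gives $(i)$.

$(ii)$ By $(i)$, the payoff of $\vartheta$ at the price $P(v+\cdot)$
converges to its payoff at $\bar\eta$, uniformly in $\vartheta$. Hence
$V(P(v+\cdot))\to V(\bar\eta)$ and $m_v\to\bar m$. Moreover the loss from
using $\vartheta_v$ at the price $\bar\eta$ tends to zero.

The stopping problem at a constant price is classical \cite{DP}. One has
$V(\bar\eta)=\E\varphi(\alpha(0))$, where $\varphi=0$ on $(0,z^*]$ and
\[
\varphi(z)=\frac{\bar\eta z}{r-g}-\frac fr
+\frac f{r(b+1)}\Big(\frac{z^*}z\Big)^b>0\qquad\text{for }z>z^*.
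\]
Also $\bar\eta z^*<f$, since $r+gb>0$. The function $\varphi$ is $C^1$ and
piecewise $C^2$. By It\^o's formula and Fatou's lemma, the loss from using
$\vartheta$ is at least the expectation of
\[
e^{-r\vartheta}\varphi(\alpha(\vartheta))1_{\{\vartheta<\infty\}}
+(f-\bar\eta z^*)\int_0^\vartheta e^{-rs}1_{\{\alpha(s)<z^*\}}ds .
\]
So every sequence $v\to\infty$ has a subsequence along which both terms,
evaluated at $\vartheta_v$, tend to zero a.s. The first term excludes limit
points of $\vartheta_v$ below $\bar\vartheta$. The second excludes limit
points above $\bar\vartheta$, because a.s. on $\{\bar\vartheta<\infty\}$ the
process spends positive time below $z^*$ in every right neighborhood of
$\bar\vartheta$. Thus $\vartheta_v\to\bar\vartheta$ in probability, as
variables in $[0,\infty]$. Since $\mathbb P(\bar\vartheta=s)=0$ for a.e.
$s$, dominated convergence completes the proof.
\end{proof}

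\begin{rem}
In $(ii)$, the condition $g<\mu$ is already needed for a stationary state
with active plants to have finite output. Suppose $g\ge\mu$. Under the
measure obtained by weighting with $e^{-gs}\alpha(s)$, the process
$\log\alpha$ has drift $g+\sigma^2/2>0$. Starting above an exit threshold,
it therefore avoids that threshold forever with positive probability. So
$\E[a(s)1_{\{s<\bar\vartheta\}}]$ stays bounded away from zero and is not
integrable.
\end{rem}

\begin{thebibliography}{99}
\bibitem{AP} E. Audusse, B. Perthame, \emph{Uniqueness for scalar
conservation laws with discontinuous flux via adapted entropies}, Proc. Roy.
Soc. Edinburgh Sect. A 135 (2005).
\bibitem{BG} E. Barucci, F. Gozzi, \emph{Technology adoption and
accumulation in a vintage-capital model}, J. Economics 74 (2001).
\bibitem{BN} J. Benhabib, K. Nishimura, \emph{The Hopf bifurcation and the
existence and stability of closed orbits in multisector models of optimal
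economic growth}, J. Econom. Theory 21 (1979).
\bibitem{BR} J. Benhabib, A. Rustichini, \emph{Vintage capital, investment,
and growth}, J. Econom. Theory 55 (1991).
\bibitem{DP} A. Dixit, R. Pindyck, \emph{Investment under Uncertainty},
Princeton University Press, 1994.
\bibitem{FFFG} G. Fabbri, S. Faggian, S. Federico, F. Gozzi, \emph{Optimal
control in infinite dimensional spaces and economic modeling: state of the
art and perspectives}, arXiv:2509.19909.
\bibitem{Fa} S. Faggian, \emph{Equilibrium points for optimal investment
with vintage capital}, arXiv:0712.0025.
\bibitem{FGK} S. Faggian, F. Gozzi, P. M. Kort, \emph{Optimal investment
with vintage capital: equilibrium distributions}, J. Math. Econom. 96
(2021); arXiv:1905.01222.
\bibitem{FHKV} G. Feichtinger, R. F. Hartl, P. M. Kort, V. M. Veliov,
\emph{Anticipation effects of technological progress on capital
accumulation: a vintage capital approach}, J. Econom. Theory 126 (2006).
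\bibitem{Hoe} F. H\"ofer, \emph{Convergence of potential mean-field games
via Lyapunov methods}, arXiv:2604.17639.
\bibitem{Ho} H. A. Hopenhayn, \emph{Entry, exit, and firm dynamics in long
run equilibrium}, Econometrica 60 (1992).
\bibitem{Kr} S. N. Kru\v zkov, \emph{First order quasilinear equations in
several independent variables}, Math. USSR Sb. 10 (1970).
\bibitem{LP} R. E. Lucas, E. C. Prescott, \emph{Investment under
uncertainty}, Econometrica 39 (1971).
\bibitem{Lu} E. G. J. Luttmer, \emph{Selection, growth, and the size
distribution of firms}, Quart. J. Econom. 122 (2007).
\bibitem{Ro} R. T. Rockafellar, \emph{Saddle points of Hamiltonian systems
in convex Lagrange problems having a nonzero discount rate}, J. Econom.
Theory 12 (1976).
\bibitem{Sch} J. A. Scheinkman, \emph{Stability of separable Hamiltonians
and investment theory}, Rev. Econom. Stud. 45 (1978).
\bibitem{To} D. M. Topkis, \emph{Minimizing a submodular function on a
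lattice}, Oper. Res. 26 (1978).
\bibitem{ZF} G. Zames, P. L. Falb, \emph{Stability conditions for systems
with monotone and slope-restricted nonlinearities}, SIAM J. Control 6
(1968).
\end{thebibliography}
\end{document}
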